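# A Balance of Power: The Optimal Discriminator under $R_1$ and $R_2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** R3GAN penalizes the discriminator's gradient on real data ($R_1$) and on fake data ($R_2$). Its authors observe that the two gradient norms are then nearly equal, even early in training. We ask what fixes their ratio. We determine the optimal discriminator asymptotically for well-conditioned distributions that are far apart, uniformly in the dimension. With both penalties, it is a multiple of an incomplete beta function of the Bayes posterior. The penalties satisfy $R_1:R_2\sim(1-s):s$, where $s$ is the optimal exponent in Chernoff's bound for testing real against fake. With $R_1$ alone, the gradient at a typical fake sample is asymptotically the same as with no penalty. This remains true until the logarithm of the penalty weight reaches the KL divergence. The proof also gives the Poincaré constant of a two-component mixture with its exact prefactor.

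## 1 Introduction

Zero-centered gradient penalties [5, 6] are a standard way to stabilize generative adversarial networks (GANs) [3]. Their guarantees are local. At equilibrium the real and fake distributions coincide, so the usual analysis gives $R_1$ and $R_2$ the same Jacobian [1, 6].

Away from equilibrium they behave differently. Huang et al. [1] find that training on StackedMNIST diverges with $R_1$ alone, for weights from 0.1 to 100, as the gradient on fake samples explodes. Adding $R_2$ stabilizes training. It also makes the mean squared gradients on real and fake data nearly equal, even early on. A follow-up study reports 3.55 against 3.53 on CIFAR-10, and 0.141 against 0.133 on ImageNet [2]. Such agreement is expected when the two distributions are close. But nothing in the loss asks for it when they barely overlap.

Earlier work does not predict this ratio. DigGAN [7] imposes equality through an extra loss term. Gradient explosion has been attributed to memorization of a finite training set [8, 9]. For a linear loss, the optimal penalized critic solves an elliptic equation, which is explicit in one dimension [10] or when the penalty is integrated against Lebesgue measure [11].

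We solve the discriminator's problem in the limit of large separation. With both penalties, we find a balance law whose only parameter comes from binary hypothesis testing. With one penalty, we show that the gradient on fake samples is left unregularized, even with infinite data. In summary, both observations of Huang et al. have exact counterparts for the optimal discriminator, and equality of the gradient norms is the symmetric case of a general formula.

## 2 Sharing the Load: RpGAN $+R_1+R_2$ Far from Equilibrium

### 2.1 Regularized RpGAN

Let $p$ and $q$ be the real and fake densities on $\mathbb R^d$, and let $\ell(t)=\log(1+e^{-t})$. With the relativistic pairing loss (RpGAN) [4] and the sign convention of [1], the discriminator minimizes

$$F(D)=\mathbb E_{x\sim p,\,y\sim q}\,\ell\big(D(y)-D(x)\big)+\underbrace{\tfrac{\gamma_1}{2}\mathbb E_p|\nabla D|^2}_{R_1}+\underbrace{\tfrac{\gamma_2}{2}\mathbb E_q|\nabla D|^2}_{R_2},\tag{1}$$

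where $x$ and $y$ are independent. R3GAN takes $\gamma_1=\gamma_2$. We write $D^*$ for the minimizer, normalized by $\mathbb E_pD^*=0$. Without penalties, Eq. 1 is a logistic regression on ordered pairs, and its solution up to a constant is

$$S=\log(q/p).$$

### 2.2 Measuring Separation

The Chernoff information [12] is

$$C=-\min_{0\le t\le1}\log\int p^{1-t}q^t.$$

Let $s$ be the minimizing exponent and let $\nu=e^Cp^{1-s}q^s$. Then

$$p=e^{-C-sS}\nu,\qquad q=e^{-C+(1-s)S}\nu,\qquad \mathbb E_\nu S=0.\tag{2}$$

We model early training by letting $C\to\infty$. This happens when the distributions move apart in a fixed dimension. It also happens when each coordinate differs a little and the dimension grows. We write

$$\omega=\int\min(p,q),\qquad K=D_{\rm KL}(q\,\|\,p),\qquad I_\mu=\mathbb E_\mu|\nabla S|^2 .$$

### 2.3 Both Penalties

Define

$$H=\frac{\sin\pi s}{\pi}\int_0^{r}t^{s-1}(1-t)^{-s}\,dt,\qquad r=\frac{\gamma_2q}{\gamma_1p+\gamma_2q},\tag{3}$$

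and define $\kappa,M>0$ by

$$\kappa=\frac{\sin\pi s}{\pi}\,s(1-s)\,\gamma_1^{1-s}\gamma_2^{s}\,I_\nu\,\omega,\qquad \kappa M(1+e^M)=1.\tag{4}$$

For $s=1/2$, Eq. 3 reads $H=\frac2\pi\arcsin\sqrt r$.

**Proposition I.** (Informal) *For well-conditioned distributions with $C\to\infty$, the optimal discriminator is asymptotically $MH$, and*

$$\frac{\gamma_1\,\mathbb E_p|\nabla D^*|^2}{\gamma_2\,\mathbb E_q|\nabla D^*|^2}\sim\frac{1-s}{s}.$$

Appendix A states the assumptions and Appendix B gives the proof. With equal weights, the gradient norms agree in the limit exactly when $s\to1/2$. Multiplying $\gamma_2$ by ten multiplies the real-to-fake ratio of mean squared gradients by ten, and leaves $R_1/R_2$ unchanged. The law also holds for the classic GAN loss. For mixtures with distant modes, a uniquely closest real–fake pair determines $s$ (Corollary B.4).

To see where the ratio comes from, try $D=B(S)$. Under $\nu$, the law of $S$ is nearly flat around zero. By Eq. 2, the penalty is then roughly proportional to $\int wB'^2$, where

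$$w(t)=\gamma_1e^{-st}+\gamma_2e^{(1-s)t}.$$

The cheapest profile of a given height has $B'\propto1/w$, and the identity $\int w'/w^2=0$ becomes $sR_1=(1-s)R_2$. The main task of the proof is to show that no function of all $d$ variables does asymptotically better.

**Discussion.** We borrow the use of an approximate equilibrium potential from metastability theory [14]. The reduction to a difference of means comes from work on mixtures [15, 16], and the tilting in Eq. 2 is classical [12, 13].

The sharp Eyring–Kramers formulas of [14, 15] concern a fixed dimension and a nondegenerate saddle. For two-component mixtures, Schlichting [17] bounds the Poincaré constant in any dimension through $\chi^2$ divergences. A recent estimate for a Gaussian mixed with a tilt of itself gives order $e^{L^2/8}/L$, which is attained by two Gaussians at distance $L$ [18, Proposition 4]. Under our assumptions, Corollary B.5 gives the order $e^C/\sqrt C$ and the leading constant for each pair. Neither component needs to be Gaussian.

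### 2.4 One Penalty

**Proposition II.** (Informal) *Let $\gamma_2=0$. If $\log\gamma_1$ is well below $K$, then at a typical fake sample*

$$D^*=S-\log(\gamma_1I_q)+o(1),\qquad \nabla D^*=\nabla S+o(|\nabla S|).$$

*If $\log\gamma_1$ is well above $K$, then $D^*$ and $\nabla D^*$ tend to zero there.*

Appendix C gives the proof. Below the threshold, raising $\gamma_1$ only shifts the logits of fake samples by a constant. Their mean squared gradient is at least of order $C$, while that of real samples is $O(Ce^{-C})$.

The propositions also locate the weight at which the loss stops saturating. With both penalties, $\min F$ passes from $0$ to $\log2$ at $\gamma_1\asymp e^C/\sqrt C$. With $R_1$ alone, it does so at $\log\gamma_1=K+O(\sqrt C)$. Since $K\ge C/(1-s)$, this weight is exponentially larger.

### 2.5 A Gaussian Demonstration

Take $p=\mathcal N(0,\mathrm{Id})$ and $q=\mathcal N(0,\tau\,\mathrm{Id})$ with $d\to\infty$. Solving $\mathbb E_\nu S=0$ gives $s=\frac{\tau}{\tau-1}-\frac1{\log\tau}$. A tenfold error in the variance of every coordinate changes the balance by only a factor of about two (Tab. 1).

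| $\tau$ | 0.01 | 0.1 | 0.5 | 2 | 10 |
|---|---|---|---|---|---|
| $s$ | 0.207 | 0.323 | 0.443 | 0.557 | 0.677 |
| Ratio with $R_1+R_2$ | 3.83 | 2.09 | 1.26 | 0.79 | 0.48 |
| Ratio with $R_1$ alone | 0 | 0 | 0 | 0 | 0 |

*Table 1: The limit of $\mathbb E_p|\nabla D^*|^2/\mathbb E_q|\nabla D^*|^2$ for fixed weights, with $\gamma_1=\gamma_2$ when both penalties are used.*

Next, take a noisy Dirac-GAN [6], with $p=\mathcal N(0,\varepsilon^2)$, $q=\mathcal N(\theta,\varepsilon^2)$ and $\varepsilon\to0$. Rescaling space replaces $\gamma_i$ by $\gamma_i/\varepsilon^2$, which our theorems allow. Here $C=\theta^2/(8\varepsilon^2)$ and $K=4C$.

For a linear discriminator, the two penalties are the same function. For the unrestricted optimum, $R_1$ alone leaves a slope of about $\theta/\varepsilon^2$ on fake samples. With both penalties, the mean squared slopes are $e^{-(1+o(1))C}$.

## 3 Discussion and Limitations

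The last example limits the analogy between gradient penalties and instance noise [5]. Added noise of fixed variance keeps the loss away from zero as $\varepsilon\to0$, while penalties of fixed weight do not. The expansion behind the analogy holds $D$ fixed, and the optimal $D$ becomes too steep for it to apply.

Our results concern the discriminator's best response to population distributions. They do not prove that training converges with both penalties or diverges with one. Indeed, at fixed weights the balanced gradients are exponentially small, so finite capacity or finite training time presumably matters in practice.

We assume bounded conditioning, which excludes data that concentrate on a manifold of positive dimension. We report no experiments. The measurements in [2] motivate our question, but they come from trained models and do not test the separated regime.

## 4 Conclusion

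Far from equilibrium, $R_1$ and $R_2$ divide the cost of the optimal discriminator in the proportion $(1-s):s$ set by the Chernoff exponent. Without $R_2$, no subexponential weight on $R_1$ changes the leading-order gradient at a typical fake sample.

# Appendices

## A Assumptions and Basic Estimates

**Summary.** We state the assumptions, recall standard inequalities, and show that all relevant scales are comparable to $C$.

### A.1 Assumptions

We consider a sequence of pairs of smooth positive densities with $C\to\infty$. The dimension and the weights may vary along the sequence. The constants $\alpha,\beta>0$ are fixed, and $\gamma_1$ is bounded below by a positive constant. Implied constants, and the positive constants denoted by $c$, do not depend on the position in the sequence.

**Assumption I.** *Each $\mu\in\{p,q,\nu\}$ satisfies the log-Sobolev inequality $\operatorname{Ent}_\mu(g^2)\le\frac2\alpha\mathbb E_\mu|\nabla g|^2$.*

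**Assumption II.** *The Hessians of $\log p$ and $\log q$ have operator norm at most $\beta$.*

**Assumption III.** *$\sup_x\|\nabla^2S(x)\|_F^2=O(C)$.*

Assumption III follows from Assumption II when $d=O(C)$. All three hold in the following cases.

- **Log-concave pairs.** Both $-\nabla^2\log p$ and $-\nabla^2\log q$ lie between $\alpha\,\mathrm{Id}$ and $\beta\,\mathrm{Id}$, and $d=O(C)$. Assumption I is the Bakry–Émery criterion [19].
- **Gaussian pairs in any dimension.** The precision matrices $P,Q$ obey the same bounds. Taking $t=1/2$ and using strong concavity of $\log\det$ gives $C\ge\|P-Q\|_F^2/(16\beta^2)$.
- **Stacked mixtures.** The densities are $n$-fold products of two distinct fixed Gaussian mixtures, each with one covariance shared by its finitely many components. Each factor of $p,q,\nu$ is a log-Lipschitz perturbation of a Gaussian. Assumption I follows from [20] and tensorization, and $C$ is proportional to $n$.

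### A.2 Tools

Let $\mu\in\{p,q,\nu\}$ and $L_\mu=\Delta+\nabla\log\mu\cdot\nabla$. Assumption I gives Gaussian tails and the Poincaré inequality $\operatorname{Var}_\mu g\le\alpha^{-1}\mathbb E_\mu|\nabla g|^2$ [19]. It also gives the transport inequality $W_2^2(\mu',\mu)\le\frac2\alpha D_{\rm KL}(\mu'\|\mu)$ [21].

The Poincaré inequality and the Hessian bound imply Cheeger's inequality, with a constant depending only on $\alpha,\beta$ [22, 23]:

$$\mathbb E_\mu|g-\mathbb E_\mu g|\lesssim\mathbb E_\mu|\nabla g|.\tag{5}$$

For an event $A$, take $\psi=\log(1+1/\mu(A))\mathbf 1_A$ in the entropy inequality $\mathbb E[g^2\psi]\le\operatorname{Ent}(g^2)+\mathbb E[g^2]\log\mathbb Ee^\psi$. Since $\mathbb E_\mu e^\psi=2$,

$$\mathbb E_\mu[g^2\mathbf 1_A]\le\frac{\frac2\alpha\mathbb E_\mu|\nabla g|^2+\mathbb E_\mu g^2}{\log(1/\mu(A))}.\tag{6}$$

We minimize $F$ over $D\in H^1_{\rm loc}$ with finite penalties and $\mathbb E_pD=0$. By Poincaré, minimizing sequences are bounded in $H^1(p)$. Convexity and lower semicontinuity give a minimizer, and strict convexity of $R_1$ modulo constants makes it unique.

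The function $S$ and its first two derivatives grow polynomially. Spatial cutoffs therefore justify the integrations by parts in Appendices A and B.

**Lemma A.1.** *We have $I_\nu\asymp I_q\asymp K\asymp C$, $\min(s,1-s)\gtrsim1$, and $K\ge C/(1-s)$. For $\mu\in\{\nu,q\}$,*

$$\operatorname{Var}_\mu S+\operatorname{Var}_\mu|\nabla S|^2+\mathbb E_\mu(L_\mu S)^2=O(C),\qquad \mathbb E_\mu(S-\mathbb E_\mu S)^4=O(C^2).$$

*Proof.* By Eq. 2, $D_{\rm KL}(\nu\|p)=D_{\rm KL}(\nu\|q)=C$. Hence $W_2(\nu,p)$ and $W_2(\nu,q)$ are $O(\sqrt C)$. The scores of $p$ and $q$ are $\beta$-Lipschitz and have mean zero under their own densities, so $|\mathbb E_\nu\nabla S|=O(\sqrt C)$. Poincaré for each $\partial_iS$ and Assumption III then give $I_\nu=O(C)$.

The log-Sobolev inequalities for $p$ and $q$ give $2\alpha C\le\min(s,1-s)^2I_\nu$. This proves the claims about $I_\nu$ and $s$.

Since $\nabla S$ is $2\beta$-Lipschitz, $\sqrt{I_q}\le\sqrt{I_\nu}+2\beta W_2(\nu,q)$. Also $2\alpha K\le I_q$, and Jensen's inequality gives $e^{-C}=\mathbb E_qe^{-(1-s)S}\ge e^{-(1-s)K}$. This proves the claims about $I_q$ and $K$.

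Poincaré gives $\operatorname{Var}_\mu S\le I_\mu/\alpha$ and $\operatorname{Var}_\mu|\nabla S|^2\le16\beta^2I_\mu/\alpha$. The integrated Bochner formula gives

$$\mathbb E_\mu(L_\mu S)^2=\mathbb E_\mu\big[\|\nabla^2S\|_F^2-\nabla S^\top(\nabla^2\log\mu)\nabla S\big]=O(C).$$

Finally, apply Poincaré to $(S-\mathbb E_\mu S)^2$ and use Cauchy–Schwarz. The fourth central moment $m_4$ satisfies $m_4\le O(C^2)+O(C)\sqrt{m_4}$. ∎

## B The Optimal Discriminator with Both Penalties

**Summary.** We show that, in the inner product defined by the penalties, $H$ asymptotically represents the difference of means. The theorem then follows by completing a square.

Throughout this appendix, $\gamma_1\asymp\gamma_2$. Write

$$\mathcal E(g,h)=\int(\gamma_1p+\gamma_2q)\,\nabla g\cdot\nabla h,\qquad \mathcal E(g)=\mathcal E(g,g),\qquad \delta(g)=\mathbb E_qg-\mathbb E_pg.$$

**Theorem B.** *Under Assumptions I–III, $\kappa\asymp\gamma_1\sqrt C\,e^{-C}$ and*

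$$\min F=\ell(M)+\big(\tfrac12+o(1)\big)\kappa M^2.$$

*If $F(D)\le\min F+o(\kappa M^2)$, and in particular if $D=D^*$, then*

$$\mathcal E(D-MH)=o\big(\mathcal E(MH)\big),\qquad R_1\sim\tfrac{1-s}{2}\kappa M^2,\qquad R_2\sim\tfrac s2\kappa M^2.$$

If $\kappa\to0$, as it does for fixed weights, then $M\sim\log(1/\kappa)$ and $\ell(M)\sim\kappa M$. The theorem then applies to any discriminator whose loss is within a factor $1+o(1)$ of the minimum. If $\kappa\to\infty$, then $\min F\to\log 2$.

We need three lemmas.

**Lemma B.1.** *Uniformly in $t$, $\nu(t\le S\le t+1)=O(C^{-1/2})$. There is $\rho\asymp C^{-1/2}$ such that, for Borel functions with $|h(t)|\lesssim e^{-c|t|}$,*

$$\mathbb E_\nu h(S)=\rho\int h+O(C^{-3/4}),\qquad \frac{\mathbb E_\nu[h(S)|\nabla S|^2]}{I_\nu}=\rho\int h+O(C^{-3/4}).\tag{7}$$

*Proof.* For Lipschitz $\phi$, integration by parts gives $\mathbb E_\nu[\phi'(S)|\nabla S|^2]=-\mathbb E_\nu[\phi(S)L_\nu S]$. Any bounded Borel version of $\phi'$ may be used, since $\nabla S=0$ almost everywhere on the preimage of a null set. Write $|\nabla S|^2$ as $I_\nu$ plus its fluctuation and apply Lemma A.1:

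$$|\mathbb E_\nu\phi'(S)|\lesssim C^{-1/2}\big(\|\phi(S)\|_{L^2(\nu)}+\|\phi'(S)\|_{L^2(\nu)}\big).\tag{8}$$

Taking $\phi'=\mathbf 1_{[t,t+1]}$ with $0\le\phi\le1$ proves the first claim. Summing over unit intervals gives $\|h(S)\|_{L^2(\nu)}=O(C^{-1/4})$ for every $h$ as in the statement.

Set $h_0(t)=\frac12e^{-|t|}$ and $\rho=\mathbb E_\nu h_0(S)=O(C^{-1/2})$. The function $h-h_0\int h$ has integral zero, so it has a primitive $\phi$ that decays exponentially in both directions. Eq. 8 now gives the first formula in Eq. 7. The second follows by Cauchy–Schwarz from $\operatorname{Var}_\nu|\nabla S|^2=O(C)$.

It remains to bound $\rho$ from below. The first claim gives $\mathbb E_\nu|S|\gtrsim\sqrt C$. Since $\mathbb E_\nu S=0$, both $\mathbb E_\nu S_+$ and $\mathbb E_\nu S_-$ are $\gtrsim\sqrt C$. Since $\mathbb E_\nu S^2=O(C)$, Cauchy–Schwarz shows that both $\nu(S>1)$ and $\nu(S<-1)$ are $\gtrsim1$. Apply Eq. 5 to $S$ clipped to $[-1,1]$, and then use Cauchy–Schwarz and Eq. 7:

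$$1\lesssim\mathbb E_\nu\big[\mathbf 1_{|S|\le1}|\nabla S|\big]\le\sqrt{I_\nu}\,\big(2\rho+O(C^{-3/4})\big).$$

Hence $\rho\gtrsim C^{-1/2}$. ∎

The substitution $r=\gamma_2e^t/(\gamma_1+\gamma_2e^t)$ and Euler's reflection formula give

$$W:=\int_{\mathbb R}\frac{dt}{w(t)}=\frac{\pi}{\gamma_1^{1-s}\gamma_2^s\sin\pi s}\asymp\frac1{\gamma_1},\qquad H=B(S),\qquad B(t):=\frac1W\int_{-\infty}^t\frac{du}{w(u)}.$$

Note that $B'(t)\lesssim\min(e^{st},e^{-(1-s)t})$.

**Lemma B.2.** *We have $\kappa\sim e^{-C}\rho I_\nu/W\asymp\gamma_1\sqrt Ce^{-C}$, and*

$$\gamma_1\mathbb E_p|\nabla H|^2\sim(1-s)\kappa,\qquad\gamma_2\mathbb E_q|\nabla H|^2\sim s\kappa,\qquad \mathbb E_pH+\mathbb E_q(1-H)=O(e^{-C}).$$

*Proof.* Eq. 7 with $h(t)=\min(e^{-st},e^{(1-s)t})$ gives $\omega\sim e^{-C}\rho/(s(1-s))$. This proves the first claim.

Let $h_1=\gamma_1e^{-st}/(Ww^2)$ and $h_2=\gamma_2e^{(1-s)t}/(Ww^2)$. By Eq. 2, the two energies are $\frac{e^{-C}}W\mathbb E_\nu[h_i(S)|\nabla S|^2]$. We have $h_1+h_2=B'$, whose integral is 1. Also $\int w'/w^2=0$ gives $s\int h_1=(1-s)\int h_2$. Thus $\int h_1=1-s$ and $\int h_2=s$, and Eq. 7 applies.

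Finally, $\mathbb E_pH\lesssim\mathbb E_pe^{sS}=e^{-C}$, and likewise for $\mathbb E_q(1-H)$. ∎

**Lemma B.3.** *Uniformly over all $D$ with $\mathcal E(D)<\infty$,*

$$\mathcal E(H,D)=\kappa\,\delta(D)+o\big(\sqrt{\kappa\,\mathcal E(D)}\big).$$

*Proof.* Since $wB'=1/W$,

$$\mathcal E(H,D)=\frac{e^{-C}}{W}\,\mathbb E_\nu[\nabla S\cdot\nabla D].$$

Fix $k\ge1$. Let $\chi$ equal 1 on $[-k,k]$, vanish outside $[-k-1,k+1]$, and be linear in between. Write $\eta$ for any quantity of the form $O(e^{-ck})+o(1)$, where only the $o(1)$ term may depend on $k$.

*Outside the layer.* By Cauchy–Schwarz and Eq. 7 with $h=B'\mathbf 1_{|t|>k}$, the part of $\mathcal E(H,D)$ weighted by $1-\chi(S)$ has absolute value at most $\eta\sqrt{\kappa\mathcal E(D)}$.

*Inside the layer.* On the support of $\chi(S)$, the ratio $\nu/p$ is bounded. We may therefore integrate by parts:

$$\mathbb E_\nu[\chi(S)\nabla S\cdot\nabla D]=\mathbb E_\nu[\xi D],\qquad \xi=-\chi'(S)|\nabla S|^2-\chi(S)L_\nu S.$$

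Taking $D=1$ shows that $\mathbb E_\nu\xi=0$. So $\xi_q=\xi\mathbf 1_{S\ge0}$ and $\xi_p=-\xi\mathbf 1_{S<0}$ have the same $\nu$-mean $m$. Explicitly,

$$\xi_q=|\nabla S|^2\mathbf 1_{[k,k+1]}(S)-\chi(S)\mathbf 1_{S\ge0}L_\nu S.$$

By Eq. 7, the first term has mean $\sim\rho I_\nu\asymp\sqrt C$. By Cauchy–Schwarz and Lemmas A.1 and B.1, the second has mean $O_k(C^{1/4})$. Hence $e^{-C}m/W\sim\kappa$. Moreover,

$$\mathbb E_\nu[\xi D]=m\,\delta(D)+\mathbb E_\nu[\xi_q(D-\mathbb E_qD)]-\mathbb E_\nu[\xi_p(D-\mathbb E_pD)].\tag{9}$$

*The remainders.* The function $\xi_q$ vanishes outside $A=\{0\le S\le k+1\}$, and Eq. 2 gives $q(A)\le e^{k+1-C}$. For $C\ge2(k+1)$, Eq. 6 and Poincaré yield

$$\int_Aq\,(D-\mathbb E_qD)^2\lesssim\frac{\mathcal E(D)}{\gamma_1C}.$$

Uniformly in $k$,

$$\mathbb E_\nu\big[|\nabla S|^4\mathbf 1_{[k,k+1]}(S)\big]\le2I_\nu^2\,\nu(k\le S\le k+1)+2\operatorname{Var}_\nu|\nabla S|^2=O(C^{3/2}).$$

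Therefore

$$\int\frac{\nu^2\xi_q^2}{q}=e^C\,\mathbb E_\nu\big[\xi_q^2e^{-(1-s)S}\big]\lesssim e^C\big(e^{-(1-s)k}C^{3/2}+C\big).$$

Cauchy–Schwarz combines these bounds into

$$\frac{e^{-C}}W\big|\mathbb E_\nu[\xi_q(D-\mathbb E_qD)]\big|\le\eta\sqrt{\gamma_1\sqrt Ce^{-C}\,\mathcal E(D)}\lesssim\eta\sqrt{\kappa\mathcal E(D)}.$$

The last term of Eq. 9 is symmetric.

We have shown that $\mathcal E(H,D)=(1+o(1))\kappa\delta(D)+\eta\sqrt{\kappa\mathcal E(D)}$. Lemma B.2 gives $|\mathcal E(H,D)|\lesssim\sqrt{\kappa\mathcal E(D)}$, so $\kappa|\delta(D)|$ obeys the same bound. The term $o(1)\kappa\delta(D)$ can therefore be absorbed into the error. Let $C\to\infty$ and then $k\to\infty$. ∎

*Proof of Theorem B.* Eq. 4 gives $\ell'(M)=-\kappa M$ and $\kappa M\gtrsim\min(\kappa,1)$. In particular, $e^{-C}=o(\kappa M)$. Since $\ell$ is 1-Lipschitz, Lemma B.2 gives

$$F(MH)\le\ell(M)+O(Me^{-C})+\tfrac12M^2\mathcal E(H)=\ell(M)+\big(\tfrac12+o(1)\big)\kappa M^2.\tag{10}$$

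For any $D$, convexity of $\ell$ and Lemma B.3 give

$$\begin{aligned}F(D)&\ge\ell(M)-\kappa M\big(\delta(D)-M\big)+\tfrac12\mathcal E(D)\\&=\ell(M)+\kappa M^2-\mathcal E(MH,D)+\tfrac12\mathcal E(D)+o\big(M\sqrt{\kappa\mathcal E(D)}\big)\\&\ge\ell(M)+\big(\tfrac12-o(1)\big)\big(\kappa M^2+\mathcal E(D-MH)\big).\end{aligned}$$

Together, these bounds determine $\min F$. They also force $\mathcal E(D-MH)=o(\kappa M^2)$ for the near-minimizers in the statement. The formulas for $R_1$ and $R_2$ follow from Lemma B.2 and the triangle inequality. ∎

The same proof covers the classic loss $\mathbb E_p\ell(-D)+\mathbb E_q\ell(D)$, with no normalization of $D$. Bound this loss below by $2\ell(\delta(D)/2)$, test with $M(H-\frac12)$, and define $M$ by $\kappa M(1+e^{M/2})=1$.

**Corollary B.4.** *Let $p=\sum_iu_ip_i$ and $q=\sum_jv_jq_j$ be finite mixtures with fixed positive weights. Suppose each pair $(p_i,q_j)$ satisfies Assumptions I–III, with Chernoff information $C_{ij}$. Write $C=C_{11}$, and suppose $(1+c)C\le C_{ij}=O(C)$ for all other pairs. If $\log\gamma_1=o(C)$ and $F(D)\le(1+o(1))\inf F$, then $R_1/R_2\sim(1-s)/s$, where $s$ is the exponent of $(p_1,q_1)$.*

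*Proof.* Let $\mathcal E_{11},\delta_{11},\kappa,M,B,H$ refer to $(p_1,q_1)$ with weights $u_1\gamma_1$ and $v_1\gamma_2$. Then $\kappa\to0$ and $M\sim C$.

Clip the argument of $B$ to $[-k,k]$, and rescale the values to $[0,1]$ to obtain $B_k$. Then $B_k'\le(1+O(e^{-ck}))B'$. Set

$$\tilde H=B_k\big(\log\max_jq_j-\log\max_ip_i\big).$$

Consider a point where $\nabla\tilde H\ne0$ and the maxima are attained at $(i,j)$. There $e^{-k}\le q_j/p_i\le e^k$, so every component density is at most $e^k\min(p_i,q_j)$. If $(i,j)=(1,1)$, we also have $p_{i'}\le e^k\min(p_{i'},q_1)$ and $q_{j'}\le e^k\min(p_1,q_{j'})$.

Thus $\mathcal E(\tilde H)$ exceeds $\mathcal E_{11}(B_k(S_{11}))$ by at most a bounded number of terms

$$O_k(\gamma_1)\int\min(p_{i'},q_{j'})\,|\nabla S_{ij}|^2\le O_k(\gamma_1)\,e^{-C_{i'j'}}\,\mathbb E_{\nu_{i'j'}}|\nabla S_{ij}|^2,\qquad(i',j')\ne(1,1).$$

The transport inequality puts all the $\nu_{ij}$ within $W_2$-distance $O(\sqrt C)$ of one another. So each expectation is $O(C)$, and each term is $o(\kappa)$.

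The same comparison of densities gives $p(\tilde H\ne0)+q(\tilde H\ne1)=O_k(e^{-C})$. Argue as in Eq. 10 and let $k\to\infty$ to obtain $F(D)\le(\frac12+o(1))\kappa M^2$.

By Jensen's inequality, $u_1v_1\ell(\delta_{11}(D))\le F(D)$. Hence $\delta_{11}(D)\ge(1-o(1))M$. Lemma B.3 now gives

$$\mathcal E_{11}(D-MH)+(\mathcal E-\mathcal E_{11})(D)=\mathcal E(D)-2M\mathcal E_{11}(H,D)+M^2\mathcal E_{11}(H)\le o(\kappa M^2).$$

Both terms on the left are nonnegative, and Lemma B.2 finishes the proof. ∎

**Corollary B.5.** *Under Assumptions I–III, fix positive weights with $\gamma_1+\gamma_2=1$. The Poincaré constant of $\gamma_1p+\gamma_2q$ is $(1+o(1))\gamma_1\gamma_2/\kappa$.*

*Proof.* The variance of $g$ under the mixture is $\gamma_1\operatorname{Var}_pg+\gamma_2\operatorname{Var}_qg+\gamma_1\gamma_2\delta(g)^2$. The first two terms sum to at most $\mathcal E(g)/\alpha$. Lemmas B.2 and B.3 give $\delta(g)^2\le(1+o(1))\mathcal E(g)/\kappa$, and $\kappa\to0$. The choice $g=H$ attains the bound asymptotically. ∎

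## C The Optimal Discriminator with $R_1$ Alone

**Summary.** We bound exponential moments of $D^*$ under $p$ and transfer them to $q$. We then integrate the Euler–Lagrange equation against $q$.

In this appendix, $\gamma_2=0$, $\gamma=\gamma_1$ and $D=D^*$.

**Theorem C.** *Under Assumptions I–III, $\mathbb E_p|\nabla D|^2=O(Ce^{-C})$. Moreover:*

*(i) If $(K-\log\gamma)/\sqrt C\to+\infty$, then $\min F\to0$ and, in $q$-probability,*

$$D-S+\log(\gamma I_q)\to0,\qquad\frac{|\nabla D-\nabla S|}{|\nabla S|}\to0.$$

*In particular, $\mathbb E_q|\nabla D|^2\ge(1-o(1))I_q$.*

*(ii) If $(K-\log\gamma)/\sqrt C\to-\infty$, then $\min F\to\log2$, and $D$ and $|\nabla D|$ tend to zero in $q$-probability.*

Let $\sigma(t)=1/(1+e^{-t})$. For bounded $\phi$ with $\nabla\phi\in L^2(p)$, the first variation of Eq. 1 is

$$\gamma\,\mathbb E_p[\nabla D\cdot\nabla\phi]=\mathbb E\big[\sigma(D(x)-D(y))\,(\phi(y)-\phi(x))\big].\tag{11}$$

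Consequently,

$$-\gamma L_pD=e^Sa(D)-b(D),\qquad a(t)=\mathbb E_p\sigma(D-t),\qquad b(t)=\mathbb E_q\sigma(t-D).\tag{12}$$

The functions $a$ and $b$ are smooth with values in $[0,1]$. Elliptic regularity shows that $D$ is smooth.

**Lemma C.1.** *Let $\lambda=C^{3/4}$. Then*

$$\mathbb E_p|\nabla D|^2=O(Ce^{-C}),\qquad\mathbb E_pe^{D_+}\to1,\qquad\mathbb E_pe^{\lambda D_-}\to1,\qquad\mathbb E_p[e^D\mathbf 1_{D>2}]=O(1/\gamma).$$

*Also $a(t)=(1+o(1))\sigma(-t)$, uniformly in $t$.*

*Proof.* Since $\ell(u)\le e^{-u}$, the competitor $(S-t)_+$ gives

$$\min F\le(1+e^{-t})\,\mathbb E_q\min(1,e^{t-S})+\tfrac\gamma2\,\mathbb E_p\big[\mathbf 1_{S>t}|\nabla S|^2\big].\tag{13}$$

At $t=0$, Eq. 2 bounds the right side by $2e^{-C}+\frac\gamma2e^{-C}I_\nu$. This proves the first claim. By Poincaré and Chebyshev, the event $A=\{|D|>1/C\}$ then has $p(A)\le e^{-C/2}$ for large $C$.

First take $Z=\min(D_+,n)$ and $\phi=e^Z$ in Eq. 11. We have $Z(y)-Z(x)\le(D(y)-D(x))_+$ and $\sigma(-u)e^{u_+}\le1$. Hence

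$$\gamma\,\mathbb E_p[e^Z|\nabla Z|^2]\le\mathbb E_pe^Z.\tag{14}$$

Next take $Z=\min(\lambda D_-,n)$ and $\phi=-e^Z$. Using $\sigma\le1$, we obtain Eq. 14 with an extra factor $\lambda$ on the right.

In both cases, Eq. 6 with $g=e^{Z/2}$ gives $\mathbb E_p[e^Z\mathbf 1_A]\le O(\lambda/C)\,\mathbb E_pe^Z$. Outside $A$ we have $Z\le\lambda/C$. Thus $\mathbb E_pe^Z\le1+o(1)$ uniformly in $n$. Letting $n\to\infty$ proves the two limits.

Eq. 14 and Poincaré give $\operatorname{Var}_p(e^{D_+/2})=O(1/\gamma)$. The mean of $e^{D_+/2}$ is eventually at most $\sqrt2$, and $e^{D/2}-\sqrt2\gtrsim e^{D/2}$ on $\{D>2\}$. This proves the fourth claim.

Finally, $\log\sigma$ is increasing and 1-Lipschitz, so

$$\mathbb E_pe^{-D_-}\le\frac{a(t)}{\sigma(-t)}\le\mathbb E_pe^{D_+}.$$

Both bounds tend to 1. ∎

For the next two lemmas, assume the hypothesis of (i), and let $\|\cdot\|$ be the $L^2(q)$ norm. Define

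$$N=S-\log(\gamma I_q),\qquad U=D-N,\qquad J=e^Na(D)=\frac{1+o(1)}{e^U+e^{-N}}.$$

Since $\mathbb E_qN/\sqrt C\to\infty$, Lemma A.1 shows that $N\to\infty$ in $q$-probability. It also gives

$$\|N_-\|^2\le\frac{\mathbb E_q(S-K)^4}{(\mathbb E_qN)^2}=o(C).$$

We will use the following consequence of Markov's inequality. For any random variable $X$, event $A$ and $T\ge2$,

$$\mathbb E_q[e^X\mathbf 1_A]\le T\quad\Longrightarrow\quad\|X_+\mathbf 1_A\|=O(\log T).\tag{15}$$

For $Z\in\{D_+,\lambda D_-\}$, we eventually have $\mathbb E_qe^{Z-S}=\mathbb E_pe^Z\le2$. Hence $\|Z\|\le\|S\|+O(1)=O(C)$. In particular,

$$\|U\|=O(C),\qquad\|D_-\|=O(C^{1/4}).\tag{16}$$

**Lemma C.2.** *The function $J$ is $q$-integrable. For $\Gamma(u)=u$ and for $\Gamma(u)=\log\cosh u$,*

$$\mathbb E_q\big[\Gamma''(U)|\nabla U|^2\big]+I_q\,\mathbb E_q\big[\Gamma'(U)(1-J)\big]=O\big(\sqrt C\,(1+\|U\|)\big).\tag{17}$$

*Proof.* Since $L_pS=L_qS-|\nabla S|^2$, Eq. 12 becomes

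$$L_pU=I_q(1-J)+Y,\qquad Y=b(D)/\gamma-L_qS+|\nabla S|^2-I_q.$$

Lemma A.1 gives $\|Y\|=O(\sqrt C)$.

Let $\zeta=\zeta_0(\cdot/R)$, where $\zeta_0$ is smooth, compactly supported, radially nonincreasing, and equal to 1 near the origin. The operator $L_p$ is symmetric with respect to $p$, and $L_pe^S=e^SL_qS$. Integrating $L_p\Gamma(U)$ against $\zeta q$ therefore gives

$$\mathbb E_q\Big[\zeta\,\big(\Gamma''(U)|\nabla U|^2+\Gamma'(U)(I_q(1-J)+Y)\big)\Big]=\mathbb E_q\Big[\Gamma(U)\big(\zeta L_qS+L_p\zeta+2\nabla S\cdot\nabla\zeta\big)\Big].$$

Fix the pair $(p,q)$ and let $R\to\infty$. The scores grow at most linearly, so $L_p\zeta+2\nabla S\cdot\nabla\zeta$ stays bounded and tends to zero pointwise. Since $|\Gamma(U)|\le|U|\in L^2(q)$, the right side tends to $\mathbb E_q[\Gamma(U)L_qS]=O(\sqrt C\|U\|)$.

For $\Gamma(u)=u$, monotone convergence shows that $J$ is integrable and proves Eq. 17. For $\Gamma=\log\cosh$, use monotone convergence on the gradient term and dominated convergence on the others. ∎

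**Lemma C.3.** *$\|U\|=o(\sqrt C)$.*

*Proof.* Lemma C.1 gives $\mathbb E_q[e^U\mathbf 1_{D>2}]=\gamma I_q\,\mathbb E_p[e^D\mathbf 1_{D>2}]=O(C)$. On $\{D\le2\}$ we have $U_+\le2+N_-$. By Eq. 15, $\|U_+\|=o(\sqrt C)$.

Eqs. 16 and 17 with $\Gamma(u)=u$ give $\mathbb E_qJ=O(\sqrt C)$. For large $C$ we have $J\ge\frac13e^{N-D_+}$, so Eq. 15 gives $\|(N-D_+)_+\|=O(\log C)$. Since $U_-\le(N-D_+)_++D_-$, Eq. 16 yields $\|U_-\|=O(C^{1/4})$. ∎

*Proof of Theorem C.* The first claim is part of Lemma C.1. Set $t=(K+\log\gamma)/2$.

(i) In Eq. 13, the first term tends to zero because $t\to\infty$ and $S-t\to\infty$ in $q$-probability. The second is at most $\frac\gamma2e^{-t}I_q$, which also tends to zero. Thus $\min F\to0$.

By Lemmas C.2 and C.3,

$$\frac1{I_q}\mathbb E_q\big[\operatorname{sech}^2(U)\,|\nabla U|^2\big]+\mathbb E_q\big[\tanh(U)\,(1-J)\big]\to0.\tag{18}$$

For large $C$, we have $J\le2$ wherever $U\ge0$. Replacing $J$ by $\min(J,2)$ can therefore only decrease the second integrand.

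The map $v\mapsto\min(1/v,2)$ is Lipschitz on $(0,\infty)$, and $e^{-N}\to0$ in $q$-probability. Hence $\min(J,2)-\min(e^{-U},2)\to0$ in $L^1(q)$. The second term of Eq. 18 is therefore at least

$$\mathbb E_q\Psi(U)-o(1),\qquad\Psi(u)=\tanh(u)\,\big(1-\min(e^{-u},2)\big).$$

The function $\Psi$ is nonnegative, and it is bounded away from zero outside each neighborhood of $0$. So $U\to0$ in $q$-probability, and the first term of Eq. 18 tends to zero.

It follows that $|\nabla U|^2/I_q\to0$ in $q$-probability. Lemma A.1 gives $|\nabla S|^2/I_q\to1$ in $q$-probability, which proves the claim about gradients. Then $|\nabla D|^2/I_q\to1$ in $q$-probability, and Fatou's lemma gives the lower bound on its mean.

(ii) Comparison with the zero function and Poincaré give $\mathbb E_p[D^2+|\nabla D|^2]=O(1/\gamma)$. Every event satisfies $q(A)\le q(S>t)+e^tp(A)$. Here $q(S>t)\to0$ by Lemma A.1, and $e^t/\gamma\to0$. Thus $D$ and $|\nabla D|$ tend to zero in probability under both $p$ and $q$. Since $\ell\ge0$, we obtain $\liminf\min F\ge\ell(0)=\log2$. The zero function gives the matching upper bound. ∎
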